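\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\WW{{\mathbb A}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\k{\mathbf{k}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\z{\mathbf{z}}
\def\zero{\mathbf{0}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\Lip{\operatorname{Lip}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{The exponential cost of stable interpolation by shallow networks}
\author{Claude}
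\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that fits its training data and has a small Lipschitz constant generalizes at every point, with an error proportional to the distance from the nearest training point. We determine how large a shallow periodic network must be to have this property when distance is measured in the maximum norm and the dimension is arbitrary. For the worst set of $M$ data points, the smallest Lipschitz constant attainable with $K$ neurons exceeds that of the data by the factor
\[
1+\sqrt M/\log K,
\]
up to a power of $\log M$, whenever $\log K\ge c(\log M)^3$. Thus $\exp(M^{1/2+o(1)})$ neurons are necessary and sufficient for a nearly optimal Lipschitz constant. The same holds for a nearly optimal pointwise generalization error. The lower bound allows every neuron its own activation function and places no restriction on the weights. It also holds for ReLU networks on a cube. The upper bound holds for all data, with no separation assumption, and only the outer coefficients depend on the labels. Deep networks need only $O(M^2)$ neurons.
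\end{abstract}

\section{Introduction}\label{intsect}

Fitting $M$ data points with a neural network is easy. It is much less clear how many neurons are needed to fit them in a way that guarantees good predictions elsewhere. Mhaskar and Poggio \cite{mp} studied this question for periodic networks on the torus $\TT^q$, with distances measured in the maximum norm. They penalized the size of the gradient, and proved that the error of the resulting network at any test point is controlled by the distance from that point to the training data. Their network has on the order of $\eta^{-q}$ parameters, where $\eta$ is the minimal separation of the data, and their constants depend on $q$. They pointed out that practical data are high dimensional and sparse, and listed the reduction of the number of parameters as an open problem.

When $q$ is large, the natural measure of the size of the problem is $M$. We ask the following.
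\begin{enumerate}
\item Can such a guarantee be obtained with a number of neurons and a constant that depend on $M$ alone?
\item How much over-parametrization is necessary, if the activation function, the weights, and the training algorithm may be chosen freely?
\item Does depth change the answer?
\end{enumerate}
We show that with $K$ neurons the Lipschitz constant of the data must, in the worst case, be inflated by a factor of order $\sqrt M/\log K$. We also show that this factor is attainable for all data, up to a power of $\log M$. Consequently, no polynomial amount of over-parametrization is enough, and the correct amount is exponential in $\sqrt M$. The extremal data consist of the origin and one point on each coordinate axis.

The closest earlier results concern the law of robustness, conjectured by Bubeck, Li, and Nagaraj \cite{bln} and proved for polynomially bounded weights by Bubeck and Sellke \cite{bs}. There the data are random, the norm is Euclidean, and the lower bound $\sqrt{M/K}$ ceases to be an obstruction once $K$ is of order $M$. Robust fitting of arbitrary data by deep networks is studied in \cite{ygz,eys}, and interpolation by networks with a Euclidean Lipschitz constraint is used in \cite{mfs}. The lower bounds for shallow networks in \cite{es,daniely,srv} concern the approximation of a prescribed function with respect to a continuous distribution. In our problem only $M$ values are prescribed, and the network may extend them as it likes. The number of \emph{samples} needed for uniform accuracy is a separate matter \cite{bgv}. To our knowledge, neither a superpolynomial lower bound nor a matching upper bound was previously known for Lipschitz interpolation of $M$ points.

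Our proofs use several ideas from the complexity of Boolean functions. The square root has the same origin as in the theorem of Nisan and Szegedy \cite{ns} that the OR of $q$ bits has approximate degree of order $\sqrt q$. The principle that a lower bound on the degree can be turned into an exponential lower bound on the size goes back to Krause and Pudl\'ak \cite{kp}; see also \cite{razborov,sherstov}, and \cite{vrps} for applications of communication complexity to networks. In our setting, the stability of the network under small perturbations is what makes this step possible, and an analytic continuation gives the dependence on the Lipschitz constant. The upper bound rests on a smooth, multiscale decision tree. Its combinatorial model is the halving algorithm \cite{littlestone}, in the form used by Kothari \cite{kothari} for oracle identification; Indyk's nearest neighbor search \cite{indyk} is also related. We compress the tree using Chebyshev polynomials, as in \cite{ln,ns}, and random sampling of Fourier coefficients, as in \cite{brucksm,barron}.

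Section~\ref{backsect} fixes the notation and recalls the theorem from which we start. The results for shallow networks are stated in Section~\ref{shallowsect}, and are compared with deep networks in Section~\ref{deepsect}. All proofs are in Section~\ref{pfsect}.

\section{Background}\label{backsect}

\subsection{Notation}

Let $\TT=\RR/2\pi\ZZ$. For $t\in\TT$, $|t|$ is the distance from $t$ to $2\pi\ZZ$, and $|\x|=\max_i|x_i|$ for $\x\in\TT^q$. On $\RR^q$, $|\x|$ is the usual maximum norm. The coordinate vectors are $\e_1,\dots,\e_q$. We write $\|f\|$ for the supremum norm, $\hat f(\k)$ for the Fourier coefficients, and
\[
\|f\|_\WW=\sum_{\k}|\hat f(\k)|,\qquad \Lip(f)=\sup_{\x\ne\x'}\frac{|f(\x)-f(\x')|}{|\x-\x'|}.
\]
The norm $\|\cdot\|_\WW$ is submultiplicative. For continuously differentiable $f$, $\Lip(f)=\|\sum_i|\partial_if|\,\|$.

The training inputs form a set $\C=\{\x_1,\dots,\x_M\}\subset\TT^q$ of $M\ge2$ distinct points, and the labels form a vector $\y\in\RR^M$. We put
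\[
\eta(\C)=\min_{j\ne k}|\x_j-\x_k|,\qquad
\delta(\x)=\min_j|\x-\x_j|,\qquad
\Lip(\y)=\max_{j\ne k}\frac{|y_j-y_k|}{|\x_j-\x_k|}.
\]
No interpolant of the data has a Lipschitz constant smaller than $\Lip(\y)$.

\medskip
\noindent\textbf{Constants.} \emph{The letters $c,c_1,\dots$ stand for positive constants, which may change from one occurrence to the next. They are absolute, except that in upper bounds they may depend on a fixed activation function $\phi$. They never depend on the dimension or on the data.}

\subsection{Periodic networks and trigonometric polynomials}

A \emph{shallow periodic network with $K$ neurons} is a function
\be\label{netdef}
G(\x)=\sum_{k=1}^K\phi_k(\w_k\cdot\x),\qquad \w_k\in\ZZ^q,
\ee
where $\phi_k:\TT\to\RR$ are arbitrary continuous functions. It has \emph{activation function} $\phi$ if $\phi_k(t)=a_k\phi(t+b_k)$ for all $k$.

Suppose that $\phi\in C^2(\TT)$ and $\hat\phi(1)\ne0$. Following Mhaskar and Micchelli \cite{mm}, let
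\[
\Phi_J(t)=\frac1{J\hat\phi(1)}\sum_{j=0}^{J-1}e^{2\pi ij/J}\phi\Big(t-\frac{2\pi j}J\Big)
=e^{it}+\sum_{l\ne0}\frac{\hat\phi(1+lJ)}{\hat\phi(1)}e^{i(1+lJ)t},\qquad J\ge2.
\]
The Schwarz inequality and Parseval's identity for $\phi''$ give
\be\label{actapprox}
|\Phi_J'(t)-ie^{it}|\le c/J,\qquad t\in\TT.
\ee
This lets us pass from trigonometric polynomials to networks with activation function $\phi$.

\subsection{Regularization and pointwise generalization}

Let $\|T\|_{W^*}=\sum_i\|\partial_iT\|$. The following is \cite[Theorem~3.3]{mp}. An earlier approach through interpolants of minimal Sobolev norm is given in \cite{cm}.

\begin{theorem}\label{mptheo}
For each $q$ there are $B(q),C(q)>0$ as follows. Let $f\in C^1(\TT^q)$, $|y_j-f(\x_j)|\le\epsilon$ for all $j$, and $N\ge B(q)/\eta(\C)$. If $T^*$ minimizes $\max_j|y_j-T(\x_j)|+\|T\|_{W^*}/N$ among trigonometric polynomials with frequencies $|\k|_2<N$, then
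\be\label{mpbound}
|f(\x)-T^*(\x)|\le C(q)(1+N\delta(\x))\Big\{\epsilon+\frac1N\|f\|_{W^*}\Big\},\qquad \x\in\TT^q.
\ee
\end{theorem}

Since $\Lip(T)\le\|T\|_{W^*}\le q\Lip(T)$, the two seminorms are interchangeable in this theorem. As we keep track of the dimension, we work with $\Lip$. It is the quantity that governs the step from a training point to a nearby test point.

\section{Shallow networks}\label{shallowsect}

We begin with the data that will turn out to be extremal. For $q\ge2$, let
\be\label{star}
\C^*=\{\zero,\pi\e_1,\dots,\pi\e_q\},\qquad f^*(\x)=|\x|.
\ee
Here $M=q+1$, $\Lip(f^*)=1$, and the separation $\eta(\C^*)=\pi$ is as large as it can be.

\begin{example}
{\rm The single neuron $\frac\pi2(1-\cos(x_1+\dots+x_q))$ interpolates $f^*$ on $\C^*$. Its Lipschitz constant is $\pi q/2$, and it takes the value $\pi$ at distance $\pi/q$ from the origin. The interpolant $\pi(1-\prod_i\cos^2(x_i/2))$ is better: by the Schwarz inequality, its Lipschitz constant is at most $\pi\sqrt q$. \qed}
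\end{example}

Our first theorem says that a further improvement by a factor $s$ costs $e^{cs}/q$ neurons.

\begin{theorem}\label{lowertheo}
Let $\C=\C^*$, and let $G$ be any shallow periodic network \eqref{netdef} with $K$ neurons.

\noindent{\rm(a)} If $|f^*-G|\le1/2$ on $\C^*$, then
\be\label{lowerlip}
\Lip(G)\ge\frac{c\sqrt q}{\log(Kq)}.
\ee
{\rm(b)} If $L\ge1$ and $|f^*(\x)-G(\x)|\le1/2+L\delta(\x)$ for all $\x\in\TT^q$, then
\be\label{lowergen}
L^{3/2}\ge\frac{c\sqrt q}{\log(Kq)}.
\ee
\end{theorem}

Part (b) assumes nothing about the gradient of $G$. It is an obstruction to the generalization bound itself, however the network is obtained.

The next theorem shows that no data are substantially worse than \eqref{star}.

\begin{theorem}\label{uppertheo}
Let $\phi\in C^2(\TT)$ be real valued, with $\hat\phi(1)\ne0$. Let $q\ge1$, let $\C\subset\TT^q$ have $M\ge2$ points, and put
\[
m=\min\big\{M,\ q\log_2(2\pi/\eta(\C))\big\}.
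\]
If $\log K\ge c(\log M)^3$, there exist a space
\[
V=\operatorname{span}\{\phi(\w_k\cdot\x+b_k):1\le k\le K\},\qquad \w_k\in\ZZ^q,
\]
and a linear operator $\mathcal I:\RR^M\to V$ such that, for every $\y\in\RR^M$,
\be\label{interp}
(\mathcal I\y)(\x_j)=y_j,\qquad j=1,\dots,M,\qquad\mbox{(Zero training error)}
\ee
and
\be\label{upperlip}
\Lip(\mathcal I\y)\le L\Lip(\y),\qquad L=c_1(\log M)^6\Big(1+\frac{\sqrt m}{\log K}\Big).\qquad\mbox{(Stability)}
\ee
\end{theorem}

Let $\mathcal L(M,K)$ be the infimum of the numbers $L$ with the following property: any $M$ labelled points, in any dimension, can be interpolated by a shallow periodic network with $K$ neurons and Lipschitz constant at most $L\Lip(\y)$. Since $m\le M$ and $\mathcal L\ge1$, the two theorems combine into the following law.

\begin{cor}\label{lawcor}
If $M\ge3$ and $\log K\ge c(\log M)^3$, then
\[
c_1\Big(1+\frac{\sqrt M}{\log K}\Big)\le\mathcal L(M,K)\le c_2(\log M)^6\Big(1+\frac{\sqrt M}{\log K}\Big).
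\]
The same holds if the networks must use a fixed activation function $\phi$ as in Theorem~\ref{uppertheo}.
\end{cor}

Because $V$ is chosen from the inputs alone, it can replace the space of trigonometric polynomials in Theorem~\ref{mptheo}. Training is then a convex problem in the outer coefficients.

\begin{theorem}\label{regtheo}
Let $V$ and $L$ be as in Theorem~\ref{uppertheo}. Let $f$ be Lipschitz on $\TT^q$, $|y_j-f(\x_j)|\le\epsilon$ for all $j$, and $N>0$. The functional
\[
R_N(G)=\max_j|y_j-G(\x_j)|+\frac1N\Lip(G)
\]
attains its minimum on $V$. Every minimizer $G^*$ satisfies
\be\label{regtrain}
R_N(G^*)\le\epsilon+\frac LN\Lip(f),\qquad\mbox{(Small training error)}
\ee
and, for all $\x\in\TT^q$,
\be\label{reggen}
|f(\x)-G^*(\x)|\le2(1+N\delta(\x))\Big\{\epsilon+\frac LN\Lip(f)\Big\}.\qquad\mbox{(Pointwise generalization error)}
\ee
\end{theorem}

\begin{rem}
{\rm For large $M$, the choice $K=\lceil e^{\sqrt M}\rceil$ gives \eqref{reggen} with $L\le c(\log M)^6$, whatever the dimension and the separation. Conversely, suppose that some shallow periodic network satisfies \eqref{reggen} for the data \eqref{star}, with $\epsilon=0$, $N\ge4L$, and $L=M^{o(1)}$. Theorem~\ref{lowertheo}(b) shows that it has at least $\exp(M^{1/2-o(1)})$ neurons.}
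\end{rem}

\begin{rem}
{\rm The bound \eqref{lowerlip} persists if coordinates or training points are added, since a network can be restricted to a coordinate subtorus. Thus, for a given dimension, $\sqrt M$ is replaced in the law by $\sqrt{\min(M,q)}$, up to powers of $\log M$ and $\log(2\pi/\eta(\C))$.}
\end{rem}

The lower bound is not caused by periodicity. Let $Q=[-2\pi,2\pi]^q$, and let $\Lip_Q$ be the Lipschitz constant on $Q$ with respect to the maximum norm.

\begin{theorem}\label{relutheo}
Let $q\ge2$, and let $G:Q\to\RR$ satisfy $|G(\zero)|\le1/2$ and $|G(\pm\pi\e_i)-\pi|\le1/2$ for all $i$.

\noindent{\rm(a)} Suppose that $G(\x)=\sum_{k=1}^K\phi_k(\w_k\cdot\x)$ with $\w_k\in\RR^q$, and that each summand has Lipschitz constant at most $B$ on $Q$, where $B\ge1$. Then $\Lip_Q(G)\ge c\sqrt q/\log(BKq)$.

\noindent{\rm(b)} Suppose that $G(\x)=a_0+\sum_{k=1}^Ka_k(\w_k\cdot\x+b_k)_+$ with arbitrary real parameters. Then $\Lip_Q(G)\ge c\sqrt q/\log(Kq)$.
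\end{theorem}

\section{Deep networks}\label{deepsect}

As in \cite{mp16,mp}, a deep network is a directed acyclic graph in which every node evaluates a shallow network on its inputs. For deep networks our problem has a classical solution. The following proposition is McShane's extension formula \cite{mcshane}, written as a network; compare \cite{ygz}.

\begin{prop}\label{deepprop}
Any $M$ labelled points in $\TT^q$ can be interpolated, with Lipschitz constant exactly $\Lip(\y)$, by a deep network with the periodic activation function $t\mapsto|t|$, at most $cM^2$ neurons, and at most $c\log M$ layers.
\end{prop}

Theorem~\ref{lowertheo} applies to this activation function as well. So depth reduces the number of neurons from exponential to polynomial. No compositional structure of the target function is assumed here: for every Lipschitz $f$, the deep interpolant of its values has error at most $2\Lip(f)\delta(\x)$ at $\x$.

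\begin{example}
{\rm For the data \eqref{star}, one additional layer suffices. With $n=\lceil\log_2q\rceil$, the function
\[
\pi\Big(\sum_{i=1}^q\sin^{2n}(x_i/2)\Big)^{1/(2n)}
\]
is a univariate function of a shallow network with $q$ neurons. It interpolates $f^*$ on $\C^*$, and its Lipschitz constant is at most $\frac\pi2q^{1/(2n)}\le\pi$. A shallow network with the same properties has at least $e^{c\sqrt q}/q$ neurons. \qed}
\end{example}

\section{Proofs}\label{pfsect}

\subsection{Preliminary results on polynomials}

Let $\sigma_Df$ be the convolution of a function $f$ on $\TT^p$ with the product Fej\'er kernel of degree less than $D$ in each variable. Thus $\sigma_Df(\x)=\EE f(\x-\mathbf V)$ for a random vector $\mathbf V$. The operator $\sigma_D$ commutes with differentiation, and does not increase $\|\cdot\|$, $\|\cdot\|_\WW$, or $\Lip$. The univariate kernel is at most $\pi^2/(Dt^2)$, so $\EE|V_i|^2\le\pi^2/D$. Hence
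\be\label{fejer}
\EE|\mathbf V|\le\pi\sqrt{p/D},\qquad \|f-\sigma_Df\|\le\pi\sqrt{p/D}\,\Lip(f).
\ee
We also use Bernstein's inequality $\|\partial_iT\|\le D\|T\|$, for trigonometric polynomials of degree less than $D$ in each variable.

The first lemma is an inequality of Markov type. The degree is replaced by the logarithm of a bound in the complex plane, and linear growth on the real axis is allowed.

\begin{lemma}\label{analyticlemma}
Let $d\ge1$ and $0<h\le\infty$. Let $P$ be an even polynomial such that $|P(v)|\le e^d$ for complex $|v|\le1$, and $|P(v)|\le1+|v|/h$ for $v\in[-1,1]$. Then
\[
|P(v)-P(0)|\le33(d^2+d/h)|v|^2,\qquad |v|\le1/(2d).
\]
\end{lemma}

\begin{proof}
In the upper half of the unit disc, $|1-idv|\ge\max(1,d|v|)$. So the analytic function $P(v)/(1-idv)$ is bounded by $\beta=1+1/(dh)$ on the diameter, and by $e^d$ on the semicircle. The harmonic measure of the semicircle at $v$ is $\frac2\pi\arg\frac{1+v}{1-v}$, which is at most $2|v|$ when $|v|\le1/2$. The two constants theorem gives $|P(v)|\le\frac32e\beta$ for $|v|\le1/(2d)$ in the upper half plane. By evenness, this holds in the lower half plane too. Since $P-P(0)$ has a double zero at $0$, the Schwarz lemma gives $|P(v)-P(0)|\le3e\beta(2d|v|)^2$.
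\end{proof}

The next two lemmas are standard (cf. \cite{ln,ns} and \cite{brucksm,barron} respectively). We prove them in the form that we need.

\begin{lemma}\label{andlemma}
Let $g_1,\dots,g_k:\TT^p\to[0,1]$ satisfy $\|g_i\|_\WW\le B$, where $B\ge1$, and let $0<\varepsilon<1$. There is a real polynomial $R$ in $g_1,\dots,g_k$ such that
\[
\|g_1\cdots g_k-R\|\le\varepsilon,\qquad\|R\|_\WW\le(15B)^d,\qquad d=\lceil\sqrt k\log(2/\varepsilon)\rceil.
\]
\end{lemma}

\begin{proof}
We may assume that $k\ge2$. With the Chebyshev polynomial $T_d$, let
\[
R_0(s_1,\dots,s_k)=T_d\Big(\frac{2\sum_is_i}{k-1}-1\Big)\Big/T_d\Big(\frac{k+1}{k-1}\Big).
\]
The denominator is at least $\frac12\big(\frac{\sqrt k+1}{\sqrt k-1}\big)^d\ge1/\varepsilon$. Thus $R_0(1,\dots,1)=1$, and $|R_0|\le\varepsilon$ at the other points of $\{0,1\}^k$. The absolute values of the coefficients of $T_d$ sum to at most $3^d$, and those of its argument sum to at most $5$. So those of $R_0$ sum to at most $15^d$.

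Replace every positive power of $s_i$ by $s_i$. The resulting multilinear polynomial $R_1$ agrees with $R_0$ on $\{0,1\}^k$, and neither its degree nor its coefficient sum is larger. Multilinearity gives $|R_1-s_1\cdots s_k|\le\varepsilon$ on $[0,1]^k$. We take $R=R_1(g_1,\dots,g_k)$.
\end{proof}

\begin{lemma}\label{samplelemma}
Let $P$ be a real trigonometric polynomial on $\TT^p$ of degree less than $D$ in each variable. Let $\|P\|_\WW\le A$ and $0<\varepsilon\le A$. There is a polynomial $T$ of the same kind, with $\|T\|_\WW\le A$ and $\|P-T\|\le\varepsilon$, that has at most $c(A/\varepsilon)^2p\log(2pD)$ nonzero coefficients.
\end{lemma}

\begin{proof}
Assume that $P\ne0$, and choose $\k$ with probability $|\hat P(\k)|/\|P\|_\WW$. Then $\|P\|_\WW\cos(\k\cdot\x+\arg\hat P(\k))$ has expectation $P(\x)$. Let $T$ be the average of $J$ independent copies. At any fixed point, Hoeffding's inequality bounds the probability that $|P-T|>\varepsilon/2$ by $2\exp(-J\varepsilon^2/(8A^2))$. By Bernstein's inequality, $\|P-T\|$ is at most twice the maximum of $|P-T|$ on a uniform grid of $\lceil2\pi pD\rceil^p$ points. A union bound over this grid completes the proof.
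\end{proof}

\subsection{Proofs of Theorems~\ref{lowertheo} and \ref{relutheo}}

Both theorems follow from one proposition.

\begin{prop}\label{keyprop}
Let $T:Q\to\RR$ have the form $T(\x)=\int_{\RR^q}e^{i\omega\cdot\x}\,d\mu(\omega)$, where $\mu$ is a complex measure of total variation at most $A$.

\noindent{\rm(a)} If $T(\zero)=0$, $T(\pm\pi\e_i)\ge1$ for all $i$, and $\Lip_Q(T)\le L$, then
\[
L\log(e+\pi LA)\ge c\sqrt q.
\]
{\rm(b)} Let $0<\rho\le\pi$. If $|T|\le B$ on $Q$, and $T(\pm\pi\e_i+\z)-T(\z)\ge1$ for all $i$ and all $|\z|\le\rho$, then
\[
B\log^2(e+A/B)\ge cq\rho^2.
\]
\end{prop}

\begin{proof}
For $u\in[-1,1]$, let $\xi$ have independent coordinates, equal to $0$ with probability $1-u^2$ and to each of $\pm\pi$ with probability $u^2/2$. Let $\mathbf U$ be independent of $\xi$ and uniform on $[-1,1]^q$. For $0\le\rho\le\pi$, put
\be\label{Pdef}
P_\rho(u)=\EE\,T(\xi+\rho\mathbf U)=\int\prod_{i=1}^q\Big\{\big(1-u^2(1-\cos\pi\omega_i)\big)\frac{\sin\rho\omega_i}{\rho\omega_i}\Big\}\,d\mu(\omega),
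\ee
where $(\sin t)/t=1$ at $t=0$. This is an even polynomial in $u$. Its coefficient of $u^2$ is
\be\label{coefficient}
\sum_{i=1}^q\EE\Big\{\tfrac12T(\pi\e_i+\rho\mathbf U)+\tfrac12T(-\pi\e_i+\rho\mathbf U)-T(\rho\mathbf U)\Big\}.
\ee
For real $t$ and $0<\rho\le\pi$, we have
\[
\Big|\frac{\sin\rho t}{\rho t}\Big|\le1-\frac17\min(\rho^2t^2,1),\qquad
1-\cos\pi t\le\frac{2\pi^2}{\rho^2}\min(\rho^2t^2,1).
\]
Since $2\pi^2/144<1/7$, every factor in braces in \eqref{Pdef} has modulus at most $1$ when $u$ is complex and $|u|\le\rho/12$. Therefore
\be\label{disc}
|P_\rho(u)|\le A,\qquad u\in\mathbb C,\quad |u|\le\rho/12.
\ee

For part (b), apply Lemma~\ref{analyticlemma} to $P(v)=P_\rho(\rho v/12)/B$, with $h=\infty$ and $d=\log(e+A/B)$. The coefficient \eqref{coefficient} is at least $q$. Letting $v\to0$ gives $q\rho^2/(144B)\le33d^2$.

For part (a), note that $\pi L\ge1$, and put $d=\log(e+\pi LA)$. For $u\in[-1,1]$,
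\be\label{real}
|P_\rho(u)-P_0(u)|\le L\rho,\qquad |P_0(u)|\le\pi L\min(1,qu^2).
\ee
Let $H=\sup_{0<u\le1}|P_0(u)|/u$ and $h=48L/\max(H,\sqrt q)$. It suffices to prove that $dh\ge c$. We may assume that $h\le1/(2d)$, and we will show that then
\be\label{target}
1/2\le33(d^2h^2+dh).
\ee

Suppose first that $H\le\sqrt q$. Take $\rho=1/(4L)$ and $P(v)=P_\rho(\rho v/12)$. By \eqref{disc} and \eqref{real}, $P$ satisfies the hypotheses of Lemma~\ref{analyticlemma}. The coefficient \eqref{coefficient} is at least $q/2$, so the coefficient of $v^2$ in $P$ is at least $q\rho^2/288=1/(2h^2)$. Letting $v\to0$ in the lemma gives \eqref{target}.

Suppose next that $H>\sqrt q$. The supremum defining $H$ is attained at some $u_0\in(0,1]$. By \eqref{real}, $Hu_0\le\pi L$ and $H\le\pi Lqu_0$. The second inequality gives $Hu_0\ge H^2/(\pi Lq)\ge1/(\pi L)$. Take
\[
\rho=\frac{Hu_0}{4L}\le\frac\pi4,\qquad P(v)=\frac{P_\rho(\rho v/12)}{Hu_0}.
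\]
Then $\rho h/12=u_0$. By \eqref{disc}, $|P|\le\pi LA\le e^d$ on the unit disc. By \eqref{real}, $|P(v)|\le1/4+|v|/h$ on $[-1,1]$, and $|P(h)|\ge3/4$. Thus $|P(h)-P(0)|\ge1/2$, and the lemma at $v=h$ gives \eqref{target}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{lowertheo}.}
The Fourier coefficients of $\phi_k(\w_k\cdot\x)$ vanish outside $\ZZ\w_k$. Hence $\sigma_DG$ has at most $2DK$ nonzero coefficients, whatever the activation functions and weights may be. By the Schwarz inequality and Parseval's identity, for every constant $a$,
\be\label{parseval}
\|\sigma_DG-a\|_\WW\le\sqrt{2DK}\,\|\sigma_DG-a\|.
\ee
In part (a), put $L=\Lip(G)$. In both parts we may assume that $L\le\sqrt q$, since otherwise there is nothing to prove. By \eqref{fejer}, we can choose $D\le cq^2$ so that $(L+1)\EE|\mathbf V|\le1/10$. We regard functions on $\TT^q$ as periodic functions on $\RR^q$.

(a) Let $T=\sigma_DG-\sigma_DG(\zero)$. Then $\Lip(T)\le L$, $\|T\|\le\pi L$, and $T(\pm\pi\e_i)\ge\pi-1-1/5>1$. By \eqref{parseval}, $\|T\|_\WW\le cq^{3/2}\sqrt K$. Proposition~\ref{keyprop}(a) gives \eqref{lowerlip}.

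(b) Let $T=\sigma_DG$. Both $f^*$ and $\delta$ have Lipschitz constant $1$, so
\[
|f^*(\x)-T(\x)|\le3/5+L\delta(\x).
\]
In particular, $\|T\|\le7L$. If $|\z|\le\rho=1/(8L)$, then $T(\z)\le0.85$ and $T(\pm\pi\e_i+\z)\ge\pi-0.85$. Proposition~\ref{keyprop}(b) applies with $B=7L$ and $A=\sqrt{2DK}\,B$, and gives \eqref{lowergen}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{relutheo}.}
We may assume that $L=\Lip_Q(G)\le\sqrt q$.

(a) A nonconstant summand can be written as $\psi(\w\cdot\x)$ with $|\w|_1=1$. Moving along the vector of signs of $\w$ shows that $\psi$ has Lipschitz constant at most $B$ on $[-2\pi,2\pi]$. Extend $\psi-\psi(0)$ by reflection to a function of period $8\pi$. By the Schwarz inequality and Parseval's identity for its derivative, its Fourier coefficients have absolute sum at most $cB$. So Proposition~\ref{keyprop}(a) applies to $G-G(\zero)$ with $A\le cBK$.

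(b) Using $(-t)_+=t_+-t$, we write $G$ on $Q$ as an affine function plus at most $K$ neurons whose hyperplanes are distinct and meet the interior of $Q$. At a generic point of the $k$th hyperplane, the gradient of $G$ jumps by $a_k\w_k$. Hence $|a_k\w_k|_1\le2L$, and the affine part has Lipschitz constant at most $(2K+1)L$. Now use part (a). \qed

\subsection{A smooth decision tree}\label{treesect}

We now construct a stable interpolant with a product structure. In Section~\ref{compresssect} it will be compressed into a shallow network. In both sections,
\[
n=\lceil\log_2M\rceil+1,\qquad \frac1{nM}\le r\le\frac1n.
\]
The parameter $r$ governs the trade-off between stability and size. The decisions in the tree are made by the functions in the next lemma.

\begin{lemma}\label{gatelemma}
There are nonnegative functions $\kappa,\gamma_+,\gamma_-\in C^2(\TT)$, with sum $1$, such that
\begin{enumerate}
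\item[\rm(i)] $\kappa(t)=0$ for $|t|\ge\pi/4$, $\gamma_+=0$ on $[-\pi/4,0]$, and $\gamma_-=0$ on $[0,\pi/4]$;
\item[\rm(ii)] $|\kappa'|+|\gamma_+'|+|\gamma_-'|\le(cn/r)(1-\kappa+1/M)$, and the second derivatives are bounded by $c(n/r)^2$;
\item[\rm(iii)] $\|\kappa\|_\WW\le1+cnr^2$ and $\|\gamma_\pm\|_\WW\le cn/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_0$ be the fourfold convolution of the indicator function of $[-\pi/16,\pi/16]$, normalized so that $\kappa_0(0)=1$. This cubic spline is of class $C^2$ and vanishes for $|t|\ge\pi/4$. Its Fourier coefficients are nonnegative, so $\|\kappa_0\|_\WW=1$. On $[-\pi,\pi]$ we have $c_1t^2\le1-\kappa_0(t)\le c_2t^2$ and $|\kappa_0'(t)|\le c|t|$.

Fix a smooth $g:\RR\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. For $|t|\le\pi$, put
\[
\gamma(t)=(1-\kappa_0(t))g(t/r)^n,\qquad \kappa=1-\gamma.
\]
Fix also a smooth $\chi:[0,2\pi]\to[0,1]$ that equals $1$ on $[0,\pi/2]$ and $0$ on $[3\pi/2,2\pi]$. On $[0,2\pi)$, put $\gamma_+=\gamma\chi$ and $\gamma_-=\gamma(1-\chi)$. These functions belong to $C^2(\TT)$ because $\gamma$ vanishes near $0$. Since $r\le1/2$, (i) holds.

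For $|t|\ge r/2$ we have $|\kappa_0'|\le(c/r)(1-\kappa_0)$. Also, $g^{n-1}\le2g^n+2^{1-n}\le2g^n+1/M$. Therefore $|\gamma'|\le(cn/r)(\gamma+1/M)$. Together with $|\gamma_\pm'|\le|\gamma'|+c\gamma$, this gives the first estimate in (ii). The second follows by differentiating twice.

The function $v=\kappa-\kappa_0$ is supported on $[-r,r]$, and satisfies $|v|\le cr^2$ and $|v'|\le cnr$. Hence
\[
\|v\|_\WW\le\sum_{|k|\le1/r}cr^3+c\sqrt r\,\|v'\|_{L^2}\le cnr^2.
\]
Finally, $\|\gamma_\pm\|_\WW\le1+c\|\gamma_\pm'\|\le cn/r$.
\end{proof}

\noindent\textbf{Features.}
For each pair $j\ne k$, choose a coordinate $i$ in which $|\x_j-\x_k|$ is attained, and the integer $s\ge0$ for which $\pi/2<2^s|\x_j-\x_k|\le\pi$. We call $a=(i,s)$ the \emph{feature} of the pair, and write
\[
\theta_a(\x)=2^sx_i\in\TT,\qquad \lambda_a=2^{-s}.
\]
For this feature,
\be\label{feature}
|\theta_a(\x_j)-\theta_a(\x_k)|>\pi/2,\qquad |\x_j-\x_k|\le\pi\lambda_a.
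\ee
Let $\F$ be the set of all features. Then $|\F|\le\min\{M^2,q\log_2(2\pi/\eta(\C))\}$. We order $\F$ so that $\lambda_a$ is nonincreasing.

We will construct functions of independent variables $\theta=(\theta_a)\in\TT^\F$, and substitute $\theta(\x)$ at the end. For such a function, put
\[
[F]=\Big\|\sum_{a\in\F}\lambda_a^{-1}|\partial_aF|\Big\|.
\]
By the chain rule,
\be\label{chain}
\Lip\big(F(\theta(\cdot))\big)\le[F].
\ee

\noindent\textbf{The tree.}
Each node carries a nonempty set $S\subset\{1,\dots,M\}$ and a representative $j(S)\in S$. The root carries the whole set. A node with $|S|=1$ is a leaf.

Let $|S|\ge2$. For each $a\in\F$, choose $z_a\in\TT$ so that each of the closed arcs $[z_a-\pi/4,z_a]$ and $[z_a,z_a+\pi/4]$ contains $\theta_a(\x_j)$ for at least $|S|/16$ indices $j\in S$. To find it, divide $\TT$ into eight equal arcs, and take a median of the values in the most heavily occupied arc.

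We say that $j\in S$ \emph{deviates} at $a$ if $|\theta_a(\x_j)-z_a|\ge\pi/4$. By \eqref{feature}, of any two indices in $S$, at least one deviates at the feature of the pair. Let $a(j)$ be the first feature at which $j$ deviates. It is defined for all but at most one $j\in S$. List the distinct features $a(j)$, in order, as $a_1,\dots,a_\ell$. Then $1\le\ell\le m$. Let $j(S)$ be the index that never deviates, if there is one, and otherwise any index with $a(j)=a_\ell$.

For $1\le t\le\ell$, let $S_t$ be the set of $j\in S$ that deviate at none of $a_1,\dots,a_{t-1}$. A member of $S_t$ deviates at no feature that precedes $a_t$. So the feature of a pair in $S_t$ cannot precede $a_t$, and \eqref{feature} gives
\be\label{diam}
j(S)\in S_t,\qquad |\x_j-\x_k|\le\pi\lambda_{a_t}\quad(j,k\in S_t).
\ee
The children of the node are those of the sets
\[
S_{t,\pm}=\{j\in S_t:\gamma_\pm(\theta_{a_t}(\x_j)-z_{a_t})>0\}
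\]
that are nonempty. They may overlap. Lemma~\ref{gatelemma}(i) and the choice of $z_a$ give $|S_{t,\pm}|\le\frac{15}{16}|S|$. Thus the tree has depth at most $cn$. Each node has at most $2M$ children, so there are at most $\exp(cn^2)$ nodes.

Define
\be\label{transition}
\Gamma_t(\theta)=\prod_{u=1}^{t}\kappa(\theta_{a_u}-z_{a_u}),\qquad
p_{t,\pm}(\theta)=\Gamma_{t-1}(\theta)\,\gamma_\pm(\theta_{a_t}-z_{a_t}),
\ee
with $\Gamma_0=1$. Then $p_{t,+}+p_{t,-}=\Gamma_{t-1}-\Gamma_t$, so the $p_{t,\pm}$ sum to $1-\Gamma_\ell$. Given labels $\y$, put $F_S=y_{j(S)}$ at a leaf. At the other nodes, put
\be\label{recursion}
F_S=y_{j(S)}+\sum_{t,\pm}p_{t,\pm}E_{t,\pm},\qquad E_{t,\pm}=F_{S_{t,\pm}}-y_{j(S)},
\ee
where $E_{t,\pm}=0$ if $S_{t,\pm}$ is empty. We denote the function at the root by $F_\y$.

\begin{prop}\label{treeprop}
We have $F_\y(\theta(\x_j))=y_j$ for all $j$, and $[F_\y]\le(cn^2/r)\Lip(\y)$.
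\end{prop}

\begin{proof}
We show by induction from the leaves that $F_S(\theta(\x_j))=y_j$ for $j\in S$. If $p_{t,\pm}(\theta(\x_j))>0$, then $j\in S_{t,\pm}$ by Lemma~\ref{gatelemma}(i). Hence
\[
F_S(\theta(\x_j))=y_{j(S)}+\big(1-\Gamma_\ell(\theta(\x_j))\big)(y_j-y_{j(S)}).
\]
If $a(j)$ is defined, then $\Gamma_\ell(\theta(\x_j))=0$. Otherwise, $j=j(S)$. In either case the value is $y_j$.

Also by induction, the values of $F_S$ lie in the convex hull of $\{y_j:j\in S\}$. So \eqref{diam} gives
\be\label{amplitude}
\|E_{u,\pm}\|\le\pi\lambda_{a_u}\Lip(\y)\le\pi\lambda_{a_t}\Lip(\y),\qquad u\ge t.
\ee
Now differentiate \eqref{recursion}. The terms in which the derivative falls on some $E_{u,\pm}$ contribute at most $\max[F_{S_{u,\pm}}]$ to $[F_S]$, since the $p_{u,\pm}$ are nonnegative and have sum at most $1$.

In the remaining terms, $\partial_{a_t}p_{u,\pm}=0$ for $u<t$. For $u>t$, the function $p_{u,\pm}$ is $\Gamma_t$ times a nonnegative function that does not depend on $\theta_{a_t}$, and these latter functions have sum at most $1$. Therefore, by Lemma~\ref{gatelemma}(ii),
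\[
\sum_{u\ge t,\,\pm}|\partial_{a_t}p_{u,\pm}|
\le\Gamma_{t-1}\cdot\big(|\gamma_+'|+|\gamma_-'|+|\kappa'|\big)(\theta_{a_t}-z_{a_t})
\le\frac{cn}r\Big(\Gamma_{t-1}-\Gamma_t+\frac1M\Big).
\]
The factor $\lambda_{a_t}$ in \eqref{amplitude} cancels the weight $\lambda_{a_t}^{-1}$ in the definition of $[\,\cdot\,]$. The sum over $t\le\ell\le M$ then telescopes, and we obtain
\[
[F_S]\le\max[F_{S_{u,\pm}}]+\frac{cn}r\Lip(\y).
\]
Since the depth is at most $cn$, the proof is complete.
\end{proof}

Expanding the recursion gives
\be\label{expansion}
F_\y=y_{j_0}+\sum_\nu\Delta_\nu(\y)\,\Pi_\nu.
\ee
Here $j_0$ is the representative of the root, and $\nu$ runs over the other nodes. The function $\Pi_\nu$ is the product of the functions $p_{t,\pm}$ along the path to $\nu$; it does not depend on $\y$. The coefficient $\Delta_\nu(\y)$ is the label of the representative of $\nu$ minus that of the representative of its parent.

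At any step $S\to S_{t,\pm}$ of this path, both of these representatives belong to $S_t$. The factor $p_{t,\pm}$ involves only features with $\lambda_a\ge\lambda_{a_t}$. Let $\F_\nu$ be the set of features occurring in the factors of $\Pi_\nu$. Then \eqref{diam} shows that
\be\label{delta}
|\Delta_\nu(\y)|\le\pi\lambda_a\Lip(\y),\qquad a\in\F_\nu.
\ee
This estimate is what removes the separation of the data from our bounds.

\subsection{Proofs of Theorems~\ref{uppertheo} and \ref{regtheo}}\label{compresssect}

Let $Z$ be the number of nodes and $\tau=1/(2\pi Z)$, so that $\log(1/\tau)\le cn^2$.

\begin{prop}\label{compressprop}
For each $\nu$ there is a shallow network $G_\nu$ on $\TT^{\F_\nu}$, with activation function $\phi$ and at most $\exp\big(cn^3(1+r\sqrt{mn})\big)$ neurons, such that
\[
\sum_{a\in\F_\nu}\|\partial_a(\Pi_\nu-G_\nu)\|\le\tau.
\]
\end{prop}

\begin{proof}
We work on $\TT^{\F_\nu}$, which has dimension at most $M^2$. The function $\Pi=\Pi_\nu$ is a product of at most $cnM$ univariate factors with values in $[0,1]$. By Lemma~\ref{gatelemma}(ii) and $r\ge1/(nM)$, its second partial derivatives are bounded by $M^c$. Applying \eqref{fejer} to the first derivatives, we find $D\le\exp(cn^2)$ such that
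\be\label{step1}
\sum_a\|\partial_a(\Pi-\sigma_D\Pi)\|\le\tau/3.
\ee
Put $\varepsilon=\tau/(6M^2D)$. Then $\log(1/\varepsilon)\le cn^2$.

Consider one of the products $\Gamma_{t-1}$ that occur along the path. Divide its factors into consecutive groups of $b=\lceil1/(nr^2)\rceil$, the last group being possibly smaller. There are at most $1+mnr^2$ groups. Since $nr^2\le1$, Lemma~\ref{gatelemma}(iii) shows that the product over a group has $\WW$-norm at most $(1+cnr^2)^b\le c_1$.

We apply Lemma~\ref{andlemma} to these group products, with accuracy $\varepsilon/(c_2n)$. This approximates $\Gamma_{t-1}$ by a function of $\WW$-norm at most $\exp\big(cn^2(1+r\sqrt{mn})\big)$. Make this replacement at each of the at most $cn$ steps of the path, leaving the factors $\gamma_\pm$ unchanged. If $c_2$ is large enough, the resulting function $\tilde\Pi$ satisfies
\[
\|\Pi-\tilde\Pi\|\le\varepsilon,\qquad
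\|\tilde\Pi\|_\WW\le A:=\exp\big(cn^3(1+r\sqrt{mn})\big).
\]

Lemma~\ref{samplelemma}, applied to $\sigma_D\tilde\Pi$, gives a real trigonometric polynomial $T$ with at most $A^c$ terms, $\|T\|_\WW\le A$, and $\|\sigma_D\Pi-T\|\le2\varepsilon$. Both $\sigma_D\Pi$ and $T$ have degree less than $D$ in each variable. By Bernstein's inequality,
\be\label{step2}
\sum_a\|\partial_a(\sigma_D\Pi-T)\|\le2\varepsilon M^2D=\tau/3.
\ee

Finally, let $G_\nu(\theta)=\operatorname{Re}\sum_\k\hat T(\k)\Phi_J(\k\cdot\theta)$. By \eqref{actapprox},
\[
\sum_a\|\partial_a(T-G_\nu)\|\le cAM^2D/J\le\tau/3
\]
for a suitable $J\le A^c$. The network $G_\nu$ uses $J$ neurons for each term of $T$. Together with \eqref{step1} and \eqref{step2}, this proves the proposition.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{uppertheo}.}
Define
\[
(\mathcal J\y)(\x)=y_{j_0}+\sum_\nu\Delta_\nu(\y)\,G_\nu(\theta(\x)).
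\]
Each $\k\cdot\theta(\x)$ has the form $\w\cdot\x$ with $\w\in\ZZ^q$, and a constant is a multiple of a neuron with $\w=\zero$. Thus $\mathcal J$ is a linear operator into the span $V$ of at most
\be\label{count}
\exp\big(c_3n^3(1+r\sqrt{mn})\big)
\ee
neurons, which do not depend on $\y$. By \eqref{chain}, \eqref{expansion}, \eqref{delta}, and Proposition~\ref{compressprop},
\be\label{defect}
\Lip\big(F_\y(\theta(\cdot))-\mathcal J\y\big)\le\pi Z\tau\Lip(\y)=\tfrac12\Lip(\y).
\ee
Hence Proposition~\ref{treeprop} gives $\Lip(\mathcal J\y)\le(cn^2/r)\Lip(\y)$.

Let $W\y=((\mathcal J\y)(\x_j))_{j=1}^M$. Since $F_\y$ interpolates the data, \eqref{defect} gives $\Lip(\y-W\y)\le\frac12\Lip(\y)$. Consequently $\Lip(\y)\le2\Lip(W\y)$. If $W\y=0$, then $\y$ is constant. As $W$ fixes constant vectors, this forces $\y=0$. So $W$ is invertible. The operator $\mathcal I=\mathcal JW^{-1}$ satisfies \eqref{interp}, and $\Lip(\mathcal I\y)\le(cn^2/r)\Lip(\y)$.

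It remains to choose $r$. We have $n\le c\log M$, so we may assume that $\log K\ge2c_3n^3$, with $c_3$ as in \eqref{count}. Take
\[
r=\min\Big\{\frac1n,\ \frac{\log K}{2c_3n^3\sqrt{mn}}\Big\}.
\]
Then $r\ge1/(nM)$, the quantity \eqref{count} is at most $K$, and
\[
\frac{n^2}r\le n^3+\frac{cn^{11/2}\sqrt m}{\log K}.
\]
This proves \eqref{upperlip}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{regtheo}.}
The expression $\max_j|G(\x_j)|+\Lip(G)/N$ is a norm on the finite dimensional space $V$, so $R_N$ attains its minimum. Comparison with the image under $\mathcal I$ of the exact values $(f(\x_j))_j$ gives \eqref{regtrain}. Denote the right hand side of \eqref{regtrain} by $E$, and let $\x_j$ be a training point nearest to $\x$. Then
\begin{align*}
|f(\x)-G^*(\x)|&\le|f(\x)-f(\x_j)|+\epsilon+|y_j-G^*(\x_j)|+|G^*(\x_j)-G^*(\x)|\\
&\le\delta(\x)\Lip(f)+2E+N\delta(\x)E.
\end{align*}
Necessarily $L\ge1$, so $\Lip(f)\le NE$. This gives \eqref{reggen}. \qed

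\subsection{Proof of Proposition~\ref{deepprop}}

Let $i(j,k)$ be a coordinate in which $|\x_j-\x_k|$ is attained, and put
\[
F(\x)=\min_j\max_{k\ne j}\Big\{y_j+\Lip(\y)\,\big|(\x-\x_j)_{i(j,k)}\big|\Big\}.
\]
Then $\Lip(F)\le\Lip(\y)$. At $\x=\x_l$, the maximum with $j=l$ equals $y_l$, and each of the other maxima is at least $y_j+\Lip(\y)|\x_l-\x_j|\ge y_l$. So $F$ interpolates the data.

After an affine rescaling, which is undone at the output, all the expressions in braces lie in $[0,1]$. For $u,v\in[0,1]$, the maximum and minimum of $u$ and $v$ are $\frac12(|u+v|\pm|u-v|)$. Each uses two neurons with the periodic activation function $|t|$. We evaluate the maxima and the minimum in $F$ on balanced binary trees. \qed

\section{Conclusions and open problems}

For shallow periodic networks and the maximum norm, the worst case trade-off between size and stability is $1+\sqrt M/\log K$, up to a power of $\log M$. In particular, a pointwise guarantee of the kind proved in \cite{mp} can be made independent of the dimension and of the separation of the data. The price of a nearly optimal constant is $\exp(M^{1/2+o(1)})$ neurons. No choice of activation function or training algorithm avoids this price, whereas depth does.

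Our bounds differ by the factor $(\log M)^6$, which we have not tried to optimize. We do not know whether $\exp(c\sqrt M)$ neurons suffice for a Lipschitz constant within an absolute factor of $\Lip(\y)$.

There is a larger gap if only the pointwise generalization bound is required and $K$ is small. When $\log K$ is a fixed power of $\log M$ in the range of Theorem~\ref{uppertheo}, our results place the best constant in that bound between $M^{1/3-o(1)}$ and $M^{1/2+o(1)}$. Its exponent remains to be found.

\end{document}
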